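\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\DC}{\mathbb{DC}}
\newcommand{\As}{\bm{A}_{\rm s}}
\newcommand{\Ai}{\bm{A}_{\rm i}}
\newcommand{\Us}{\bm{U}_{\rm s}}
\newcommand{\Ui}{\bm{U}_{\rm i}}
\newcommand{\Vs}{\bm{V}_{\rm s}}
\newcommand{\Vi}{\bm{V}_{\rm i}}
\newcommand{\Ss}{\bm{\Sigma}_{\rm s}}
\newcommand{\Si}{\bm{\Sigma}_{\rm i}}
\newcommand{\BH}{\mathcal{B}^{\mathcal H}}
\newcommand{\BS}{\mathcal{B}^{\mathcal S}}

\title{A Short Proof of the Compact Singular Value Decomposition\\
of Dual Complex Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
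Wei, Ding, and Wei characterized the dual complex matrices that have a compact
dual singular value decomposition (CDSVD) and gave explicit expressions for its
factors. We give a short proof of their theorem, for all sizes, ranks, and
multiplicities of the singular values. Zero is treated as one more singular
value of the standard part. A single cancellation then removes every part of
the infinitesimal part that couples two different singular values, and the
existence condition says that the block left at zero vanishes. No system of
matrix equations has to be solved. A dimension count shows that the expressions
describe every CDSVD. The same cancellation also gives the known existence of a
full singular value decomposition for every dual complex matrix.
\end{abstract}

\noindent\textbf{Key words.} dual matrices, compact dual SVD, spectral
projectors, first-order perturbation

\noindent\textbf{MSC codes.} 15A18, 15A23, 15B33

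\section{Introduction}

The singular value decomposition (SVD) splits a data matrix into orthogonal
components. When the data change, one also wants to know how the components
change. Dual numbers make this an algebraic question. A dual matrix
$\bm A=\As+\Ai\epsilon$, where $\epsilon^2=0$, records a matrix together with a
first-order variation, and a factorization of $\bm A$ records the variations of
the factors.

Dual numbers go back to Clifford \cite{Clifford}. Gutin \cite{Gutin} proved that
square dual real matrices have an SVD, and Qi et al.\ \cite{Qi} did so for dual
complex matrices of any size. Wei, Ding, and Wei \cite{WDW} introduced the
compact dual singular value decomposition (CDSVD), whose inner dimension is the
rank of $\As$. Their main theorem decides when it exists and gives its factors
in closed form. They applied it to traveling waves in brain imaging, and it
remains a tool in the study of dual generalized inverses \cite{ZZ}.

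The existing arguments are of two kinds. Those of \cite{Gutin,Qi} diagonalize
the dual Gram matrix $\bm A^*\bm A$. They need a spectral theorem over the dual
numbers, square roots of dual eigenvalues, and the completion of dual
orthonormal systems, and they do not state the closed forms. The second kind
solves linear equations in the coordinates of the singular vectors. The proof in
\cite{WDW}, the only proof of the whole theorem that we know, is of this kind
and rests on two lemmata. One solves a coupled block system inside the singular
subspaces. The other completes both singular bases, solves for the components
outside these subspaces, and checks the converse. The same equations arise when
the SVD is differentiated; see \cite{Townsend,Naumann} for simple singular
values and \cite[Appendix~H]{Parkina} for repeated ones. Armentano and
Yakoubsohn \cite{AY} solve them entrywise, also for clusters of singular values.
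The simplified factorization in \cite{WZL} is a different one, with a real
middle factor.

We replace both lemmata of \cite{WDW} by one observation. With
$\sym(\bm X)=\bm X+\bm X^*$,
\begin{equation}\label{eq:cancel}
\sym(\Ai\As^*)\As-\As\sym(\As^*\Ai)=\Ai\As^*\As-\As\As^*\Ai ,
\end{equation}
because the two terms $\As\Ai^*\As$ cancel. This is the infinitesimal part of
the associative law $(\bm A\bm A^*)\bm A=\bm A(\bm A^*\bm A)$. It shows in one
line that two explicit dual unitary matrices reduce $\bm A$ to one block for
each singular value of $\As$, zero included. The blocks of the positive singular
values are easy to diagonalize, and the block at zero is the obstruction to a
CDSVD. The only outside facts that we use are the SVD and the spectral theorem
for complex matrices \cite{GVL}, and the rank--nullity theorem.

The theorem and its formulas are due to \cite{WDW}, and we keep two short steps
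of that proof: the necessity argument and the change of basis within a repeated
singular value. Our two unitary matrices come from classical first-order
perturbation theory \cite[Chapter~II]{Kato}, applied to the Gram matrices;
transformations of this type prove the dual spectral theorems in
\cite{Gutin,Qi}. Dimension counts for the SVD are also familiar \cite{Keller}.
Our contribution is to apply these transformations directly to $\bm A$ by means
of \eqref{eq:cancel}, and to obtain the completeness of the formulas by counting
instead of solving.

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:cdsvd} states and
proves the theorem. Section~\ref{sec:full} deduces the full SVD, and
Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We follow the conventions of \cite{WDW}. The set $\DC^{m\times n}$ consists of
the matrices $\bm A=\As+\Ai\epsilon$ whose standard part $\As$ and infinitesimal
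part $\Ai$ lie in $\mathbb C^{m\times n}$. The unit $\epsilon$ commutes with
complex numbers, $\epsilon^2=0$, and $\bm A^*=\As^*+\Ai^*\epsilon$. A dual matrix
$\bm U$ has \emph{unitary columns} if $\bm U^*\bm U=\bm I$, that is, if
$\Us^*\Us=\bm I$ and $\Us^*\Ui$ is skew-Hermitian. If it is also square, it is
\emph{unitary}. We write $\Diag(\bm X)$ for the diagonal part of $\bm X$,
$\odot$ for the entrywise product, and $\bm O$ for a zero matrix. Matrices with
no rows or no columns are allowed.

Let $\As=\Us\Ss\Vs^*$ be a compact SVD. Thus $\Us$ and $\Vs$ have
$r=\operatorname{rank}\As$ unitary columns, and
\begin{equation}\label{eq:sigma}
\Ss=\diag(\sigma_1\bm I_{r_1},\dots,\sigma_p\bm I_{r_p}),\qquad
\sigma_1>\dots>\sigma_p>0 .
\end{equation}
We call $(\Us,\Vs)$ a \emph{singular pair} of $\As$. For dual matrices
$\bm U,\bm\Sigma,\bm V$ with these standard parts, the product
$\bm U\bm\Sigma\bm V^*$ has standard part $\As$ and infinitesimal part
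\begin{equation}\label{eq:T}
\mathcal T(\Ui,\Si,\Vi):=\Ui\Ss\Vs^*+\Us\Si\Vs^*+\Us\Ss\Vi^* .
\end{equation}
All $r\times r$ matrices are partitioned as in \eqref{eq:sigma}. The Hermitian
and the skew-Hermitian block diagonal matrices form real vector spaces $\BH$ and
$\BS$, each of dimension $d=r_1^2+\dots+r_p^2$. Their elements commute with
$\Ss$.

Partition $\Us=[\bm M_1\ \cdots\ \bm M_p]$ and $\Vs=[\bm N_1\ \cdots\ \bm N_p]$
in the same way. Put $\sigma_0=0$ and
\[
\bm E_0=\bm I_m-\Us\Us^*,\quad \bm F_0=\bm I_n-\Vs\Vs^*,\qquad
\bm E_t=\bm M_t\bm M_t^*,\quad \bm F_t=\bm N_t\bm N_t^*\quad(1\le t\le p).
\]
For $0\le t\le p$, the matrices $\bm E_t$ and $\bm F_t$ are the orthogonal
projectors onto the null spaces of $\As\As^*-\sigma_t^2\bm I_m$ and
$\As^*\As-\sigma_t^2\bm I_n$, so they do not depend on the singular pair. Each
of the two families sums to the identity, and
$\As=\sum_{t=1}^p\sigma_t\bm M_t\bm N_t^*$ gives
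\begin{equation}\label{eq:proj}
\bm E_t\As=\As\bm F_t,\qquad
\bm E_t\As\As^*=\sigma_t^2\bm E_t,\qquad
\As^*\As\bm F_t=\sigma_t^2\bm F_t\qquad(0\le t\le p).
\end{equation}

\section{Compact Dual SVD}\label{sec:cdsvd}

A \emph{CDSVD} of $\bm A\in\DC^{m\times n}$ is a factorization
$\bm A=\bm U\bm\Sigma\bm V^*$ in which $\bm U\in\DC^{m\times r}$ and
$\bm V\in\DC^{n\times r}$ have unitary columns, $\Us\Ss\Vs^*$ is a compact SVD
of $\As$, and $\Si$ is real and diagonal. The diagonal entries of $\bm\Sigma$
are then positive dual numbers, since their standard parts are positive.

The following is \cite[Theorem~3.1]{WDW}. We omit the assumption $m\ge n$ made
there, and we make explicit which singular pairs occur and that the expressions
are exhaustive.

\begin{theorem}[Wei, Ding, and Wei]\label{thm:main}
Let $\bm A=\As+\Ai\epsilon\in\DC^{m\times n}$, let $\As=\Us\Ss\Vs^*$ be a compact
SVD with $\Ss$ as in \eqref{eq:sigma}, and put $\bm R=\Us^*\Ai\Vs$.
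\begin{enumerate}
\item[\rm(i)] The matrix $\bm A$ has a CDSVD if and only if
\begin{equation}\label{eq:cond}
(\bm I_m-\Us\Us^*)\Ai(\bm I_n-\Vs\Vs^*)=\bm O .
\end{equation}
\item[\rm(ii)] The singular pair can be chosen so that every $\sym(\bm R_{tt})$
is diagonal. If \eqref{eq:cond} holds, then each such pair and each
$\bm\Omega\in\BS$ give a CDSVD with
\begin{subequations}\label{eq:expr}
\begin{align}
\Ui&=\Us\bigl[\sym(\bm R\Ss)\odot\bm\Delta+\bm\Omega+\bm\Psi\bigr]
      +(\bm I_m-\Us\Us^*)\Ai\Vs\Ss^{-1},\label{eq:Ui}\\
\Vi&=\Vs\bigl[\sym(\Ss\bm R)\odot\bm\Delta+\bm\Omega\bigr]
      +(\bm I_n-\Vs\Vs^*)\Ai^*\Us\Ss^{-1},\label{eq:Vi}\\
\Si&=\tfrac12\Diag\bigl(\sym(\bm R)\bigr).\label{eq:Si}
\end{align}
\end{subequations}
Here the diagonal blocks of $\bm\Delta$ are zero, all entries of its $(j,k)$
block equal $1/(\sigma_k^2-\sigma_j^2)$ for $j\ne k$, and
\[
\bm\Psi=\diag\Bigl(\frac{\bm R_{11}-\bm R_{11}^*}{2\sigma_1},\dots,
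\frac{\bm R_{pp}-\bm R_{pp}^*}{2\sigma_p}\Bigr).
\]
\item[\rm(iii)] Every CDSVD of $\bm A$ is obtained as in {\rm(ii)}.
\end{enumerate}
\end{theorem}

The proof rests on one lemma, which does not assume \eqref{eq:cond} and does not
depend on a choice of singular vectors.

\begin{lemma}\label{lem:key}
For every $\bm A\in\DC^{m\times n}$, the matrices
\[
\bm K=\sum_{\substack{0\le j,k\le p\\ j\ne k}}
\frac{\bm E_j\sym(\Ai\As^*)\bm E_k}{\sigma_k^2-\sigma_j^2},\qquad
\bm L=\sum_{\substack{0\le j,k\le p\\ j\ne k}}
\frac{\bm F_j\sym(\As^*\Ai)\bm F_k}{\sigma_k^2-\sigma_j^2}
\]
are skew-Hermitian, and
\begin{equation}\label{eq:key}
\Ai=\bm K\As-\As\bm L+\sum_{t=0}^p\bm E_t\Ai\bm F_t .
\end{equation}
\end{lemma}

\begin{proof}
In both sums, the conjugate transpose of the $(j,k)$ term is minus the $(k,j)$
term. By \eqref{eq:proj} and \eqref{eq:cancel}, the $(j,k)$ term of
$\bm K\As-\As\bm L$ is
\[
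\frac{\bm E_j\bigl[\sym(\Ai\As^*)\As-\As\sym(\As^*\Ai)\bigr]\bm F_k}
{\sigma_k^2-\sigma_j^2}
=\frac{\bm E_j\bigl[\Ai\As^*\As-\As\As^*\Ai\bigr]\bm F_k}{\sigma_k^2-\sigma_j^2}
=\bm E_j\Ai\bm F_k .
\]
Since $\Ai=\sum_{j,k}\bm E_j\Ai\bm F_k$, we obtain \eqref{eq:key}.
\end{proof}

In other words, $\bm I_m+\bm K\epsilon$ and $\bm I_n+\bm L\epsilon$ are unitary,
and multiplying $\bm A$ by $(\bm I_m+\bm K\epsilon)^*$ on the left and by
$\bm I_n+\bm L\epsilon$ on the right leaves only the blocks
$\bm E_t\Ai\bm F_t$ of $\Ai$. Condition \eqref{eq:cond} says that the block with
$t=0$ is zero.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Necessity.} Each term of \eqref{eq:T} begins with $\Us$ or ends with
$\Vs^*$. So a CDSVD forces $\bm E_0\Ai\bm F_0=\bm O$, which is \eqref{eq:cond}.

\emph{Sufficiency.} Start with any $\Ai$ and any singular pair. For
$\bm\Omega\in\BS$ put
\begin{equation}\label{eq:triple}
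\begin{gathered}
\Ui=\bm K\Us+\Us(\bm\Omega+\bm\Psi),\qquad \Vi=\bm L\Vs+\Vs\bm\Omega,\\
\bm H=\tfrac12\diag\bigl(\sym(\bm R_{11}),\dots,\sym(\bm R_{pp})\bigr).
\end{gathered}
\end{equation}
As $\bm K,\bm L,\bm\Omega,\bm\Psi$ are skew-Hermitian, $\bm U$ and $\bm V$ have
unitary columns. We have $\bm\Omega\Ss=\Ss\bm\Omega$ and
$\bm\Psi\Ss+\bm H=\diag(\bm R_{11},\dots,\bm R_{pp})$, where
$\bm M_t\bm R_{tt}\bm N_t^*=\bm E_t\Ai\bm F_t$. Hence Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:res}
\mathcal T(\Ui,\bm H,\Vi)=\bm K\As-\As\bm L+\Us(\bm\Psi\Ss+\bm H)\Vs^*
=\Ai-\bm E_0\Ai\bm F_0 .
\end{equation}
Replacing $(\bm M_t,\bm N_t)$ by $(\bm M_t\bm X_t,\bm N_t\bm X_t)$, with
$\bm X_t$ unitary, gives another singular pair and turns $\sym(\bm R_{tt})$ into
$\bm X_t^*\sym(\bm R_{tt})\bm X_t$. By the spectral theorem, we can thus choose
the pair so that every $\sym(\bm R_{tt})$ is diagonal. For any such pair,
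$\bm H$ is the real diagonal matrix \eqref{eq:Si}. If \eqref{eq:cond} holds,
then \eqref{eq:res} says that $\bm U(\Ss+\bm H\epsilon)\bm V^*$ is a CDSVD of
$\bm A$. This proves (i).

\emph{The expressions.} Since $\Us^*\sym(\Ai\As^*)\Us=\sym(\bm R\Ss)$ and
$\bm E_0\As=\bm O$, the terms of $\bm K$ with $j\ge1$ and with $j=0$ give,
respectively,
\[
\Us^*\bm K\Us=\sym(\bm R\Ss)\odot\bm\Delta,\qquad
\bm E_0\bm K\Us=\bm E_0\Ai\As^*\Us\Ss^{-2}=\bm E_0\Ai\Vs\Ss^{-1}.
\]
As $\Us\Us^*+\bm E_0=\bm I_m$, the matrix $\Ui$ in \eqref{eq:triple} is
\eqref{eq:Ui}. Passing from $\bm A$ to $\bm A^*$ exchanges $\bm K$ with $\bm L$
and $\Us$ with $\Vs$, and replaces $\sym(\bm R\Ss)$ by
$\sym(\bm R^*\Ss)=\sym(\Ss\bm R)$. So $\Vi$ is \eqref{eq:Vi}, and (ii) is proved.

\emph{Completeness.} Take a CDSVD of $\bm A$ and fix its singular pair. The
triples $(\Ui,\Si,\Vi)$ with $\Us^*\Ui$ and $\Vs^*\Vi$ skew-Hermitian and
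$\Si\in\BH$ form a real vector space of dimension $(2mr-r^2)+d+(2nr-r^2)$. By
the necessity argument and \eqref{eq:res}, the real-linear map $\mathcal T$
takes it onto the space of all $\Ai$ satisfying \eqref{eq:cond}, whose real
dimension is $2mn-2(m-r)(n-r)=2mr+2nr-2r^2$. So the triples mapped to our $\Ai$
form an affine space of dimension $d$. The triples $(\Ui,\bm H,\Vi)$ of
\eqref{eq:triple}, one for each $\bm\Omega\in\BS$, form an affine subspace of it
of the same dimension, so there are no others. The given CDSVD is therefore one
of them. In particular $\bm H=\Si$ is diagonal, and (iii) follows.
\end{proof}

Thus the diagonal entries of $\bm\Sigma$ are the dual numbers
$\sigma_t+\lambda\epsilon$, where $\lambda$ runs over the eigenvalues of
$\frac12\sym(\bm R_{tt})$. They can be put in decreasing order by the choice of
$\bm X_t$. If all $r_t=1$, every singular pair qualifies in (ii), and we obtain
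\cite[Theorem~3.4]{WDW}.

To compare the two proofs, the terms of Lemma~\ref{lem:key} with $j,k\ge1$
replace the elimination in \cite[Lemma~3.2]{WDW}, and those with $j=0$ or $k=0$
replace the basis completion in \cite[Lemma~3.3]{WDW}. One computation covers
both, because it never divides by a singular value, only by the difference of
two distinct squares.

\section{Full SVD of Dual Complex Matrices}\label{sec:full}

Identity \eqref{eq:res} holds without \eqref{eq:cond}. It therefore also gives
the existence part of \cite[Theorem~5.2]{Qi}, with no spectral theorem over the
dual numbers.

\begin{theorem}[Qi et al.]\label{thm:full}
Let $\bm A\in\DC^{m\times n}$, with $r$ and $\Ss$ as in Section~\ref{sec:pre}.
There are unitary $\widehat{\bm U}\in\DC^{m\times m}$ and
$\widehat{\bm V}\in\DC^{n\times n}$, a real diagonal $\Si$, and a nonnegative
rectangular diagonal $\bm\Sigma_0\in\mathbb R^{(m-r)\times(n-r)}$ such that
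\[
\bm A=\widehat{\bm U}
\begin{bmatrix}\Ss+\Si\epsilon&\bm O\\ \bm O&\bm\Sigma_0\epsilon\end{bmatrix}
\widehat{\bm V}^* .
\]
\end{theorem}

\begin{proof}
Take a singular pair for which $\bm H$ is diagonal, put $\Si=\bm H$, and define
$\bm U,\bm V$ by \eqref{eq:triple} with $\bm\Omega=\bm O$. By the complex SVD,
$\bm E_0\Ai\bm F_0=\bm M_0\bm\Sigma_0\bm N_0^*$, where the columns of $\bm M_0$
and $\bm N_0$ are orthonormal bases of the ranges of $\bm E_0$ and $\bm F_0$.
The matrices
\[
\widehat{\bm U}=(\bm I_m+\bm K\epsilon)
\bigl[\Us(\bm I_r+\bm\Psi\epsilon)\ \ \bm M_0\bigr],\qquad
\widehat{\bm V}=(\bm I_n+\bm L\epsilon)\bigl[\Vs\ \ \bm N_0\bigr]
\]
are products of unitary matrices, and their first $r$ columns are $\bm U$ and
$\bm V$. The displayed product in the theorem thus equals
$\bm U(\Ss+\bm H\epsilon)\bm V^*+\bm M_0\bm\Sigma_0\bm N_0^*\epsilon$, which is
$\bm A$ by \eqref{eq:res}.
\end{proof}

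\section{Conclusions}\label{sec:con}

The existence criterion and the explicit expressions for the CDSVD follow from
the cancellation \eqref{eq:cancel} and the spectral theorem for complex Hermitian
matrices. A dimension count shows that there are no other CDSVDs. The proof also
explains the criterion: its left-hand side is the block of $\Ai$ at the singular
value zero, which carries the purely infinitesimal singular values in the full
SVD.

\end{document}
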